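\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title[On limits of finite horizon value functions]{On the Dynamic Programming Principle\\ for Limits of Finite Horizon Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the pointwise lower limit of finite-horizon value functions satisfies the Dynamic Programming Principle. The control set is compact; we assume neither uniform convergence nor a sign condition on the running cost.

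For dynamics real-analytic in time and state, the principle holds whenever the limit is finite and continuous. For dynamics of class $C^{k-1,1}$ whose velocity sets have codimension at most one, it holds whenever the limit is locally H\"older continuous with an exponent greater than $1/(k+1)$; the exponent $1/(k+1)$ is not enough. Under the usual convexity assumption, both results yield a weakly agreeable control for every initial state.

In general the answer is negative. We construct a $C^\infty$ problem in $\R^4$ whose finite-horizon values converge everywhere to a locally Lipschitz function that violates the principle.
\end{abstract}

\maketitle

\section{Introduction}

Agreeable and weakly agreeable optimality \cite{HM,Carlson} test a control against the values $V^T$ of problems with a large finite horizon $T$. Khlopin \cite{Kh} described these criteria by means of the pointwise limits
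$$V^\infty=\liminf_{n\to\infty}V^{\tau_n},\qquad V^{all}=\lim_{T\to\infty}V^T.$$
He treats these limits as value functions, that is, as functions satisfying the Dynamic Programming Principle (DPP). In the proof of \cite[Corollary~5.4]{Kh}, DPP for a locally Lipschitz $V^\infty$ is deduced from DPP for $V^{\tau_n}$. This step interchanges a pointwise limit with an infimum over controls, and it suggests our question. \emph{Can the regularity of the limit alone make up for the lack of uniform convergence?}

The earlier results known to us restrict the way in which the values converge. DPP, like the notion of viscosity solution, is stable under locally uniform convergence \cite{BCD}. For a nonnegative running cost the convergence is monotone, and Motta and Sartori \cite{MS} identified the limit with the value of a relaxed problem; see also \cite{DaLio}. If such a limit is continuous, the convergence is again locally uniform, by Dini's theorem. Without uniformity one has the half-relaxed limits of Barles and Perthame \cite{BP}, but they may differ from the pointwise limit even when the dynamics is zero.

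We show that the answer depends on the smoothness of the dynamics. Let the control set be compact and let $V^\infty$ be finite.
\begin{itemize}
\item For real-analytic dynamics, continuity of $V^\infty$ implies DPP. For $C^\infty$ dynamics, $V^\infty\in C^1$ implies DPP (Theorem~\ref{analytic}). No controllability is required.
\item For $C^{k-1,1}$ dynamics with velocity sets of codimension at most one, local H\"older continuity of $V^\infty$ with an exponent $\alpha>1/(k+1)$ implies DPP (Theorem~\ref{holder}). This fails for $\alpha=1/(k+1)$ (Example~\ref{plane}).
\item For $C^\infty$ data with velocity sets of codimension three, $V^{all}$ can exist, be locally Lipschitz, and violate DPP (Example~\ref{four}).
\end{itemize}
Thus the step in \cite{Kh} mentioned above is not valid in general. The necessary conditions stated there are not contradicted, because our examples have no weakly agreeable controls at all. We do not know whether Lipschitz continuity suffices in codimension two.

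Section~\ref{defs} fixes the setting, and Section~\ref{defect} reduces a failure of DPP to a local situation. The positive results are proved in Sections~\ref{secan} and~\ref{sechol}. Section~\ref{secagr} applies them to the existence of agreeable controls. The counterexamples are given in Section~\ref{secex}.

\section{Problem Statement and Definitions}\label{defs}

{\bf The control problem.}
We consider the system
$$\dot x=f(t,x,u),\qquad t\ge0,\quad x\in\R^m,\quad u\in P,$$
with a running cost $f_0(t,x,u)$ and measurable controls. Throughout, $P$ is a compact metric space. The maps $f$ and $f_0$ are continuous, and they are Lipschitz in $x$ on compact subsets of $\R_{\ge0}\times\R^m\times P$. Also, $|f|\le c(t)(1+|x|)$ for a continuous function $c$.

Let $J(t,x;u,T)$ be the integral of $f_0$ over $[t,T]$ along the solution generated by $u$ from $(t,x)$, and put $V^T(t,x)=\inf_uJ(t,x;u,T)$. We fix a sequence $\tau_n\to\infty$ and define $V^\infty$ as in the introduction. If the limit $V^{all}$ exists, then $V^\infty=V^{all}$.

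\begin{definition}
A function $V$ \emph{satisfies DPP} if
$$V(t,x)=\inf_u\big[J(t,x;u,T)+V(T,x(T))\big]\qquad\forall x\in\R^m,\ 0\le t\le T.$$
\end{definition}

\begin{definition}[\cite{Carlson}]
A control $u^*$, with solution $x^*$ starting from $(0,b)$, is \emph{weakly agreeable} if
\begin{equation}\label{agree}
\liminf_{T\to\infty}\big[J(0,b;u^*,t)+V^T(t,x^*(t))-V^T(0,b)\big]\le0\qquad\forall t\ge0.
\end{equation}
It is \emph{agreeable} if the same holds with $\lim$ in place of $\liminf$.
\end{definition}

{\bf Motions.}
Write $z=(t,x)$ and $X_u(z)=(1,f(z,u))$. A \emph{motion} is a curve $z(t)=(t,x(t))$ generated by a relaxed control, that is, by a measurable family of probability measures on $P$. Its cost over $[t,s]$ is denoted by $J_t^s$.

We use the following standard facts \cite{Warga,BCD}. On a compact time interval, the motions from a given point, together with their costs, form a compact set in the uniform norm, and ordinary controls give a dense subset. The function $V=V^T$ is continuous. Along every motion, for $t\le s\le T$, it satisfies
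\begin{equation}\label{sub}
V(z(t))\le J_t^s+V(z(s)).
\end{equation}
From every point there starts an \emph{optimal} motion, along which equality holds.

\section{The Defect of Convergence}\label{defect}

In this section $V_n=V^{\tau_n}$, and $V=V^\infty$ is assumed to be finite and continuous. We compare $V$ with the lower half-relaxed limit \cite{BP}. Put
$$V_*(z)=\liminf_{n\to\infty,\ z'\to z}V_n(z'),\qquad D=V-V_*\in[0,\infty],\qquad N_\eps=\{D\ge\eps\}.$$

\begin{lemma}\label{basic}
\textup{(a)} Both $V$ and $V_*$ satisfy \eqref{sub} along every motion.

\textup{(b)} For every $z=(t,x)$ and $\delta>0$ there is a motion from $z$ with $J_t^{t+\delta}+V_*(z(t+\delta))\le V(z)$.

\textup{(c)} For every $\eps>0$, the set $N_\eps$ is closed and has empty interior.
\end{lemma}

\begin{proof}
(a) For $V$, pass to the lower limit. For $V_*$, let $t<s$ and choose $z_j\to z(s)$ and $n_j\to\infty$ with $V_{n_j}(z_j)\to V_*(z(s))$. Extend the control beyond $s$ and solve the system backwards from $z_j$ to time $t$. These motions and their costs converge, so \eqref{sub} for $V_{n_j}$ gives the claim.

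(b) Choose a subsequence with $V_n(z)\to V(z)$, and take a limit of the corresponding optimal motions from $z$.

(c) The function $V_*$ is lower semicontinuous, so $N_\eps$ is closed. The rest is Osgood's category argument. The closed sets
$$\{z:\ V_n(z)\ge V(z)-\eps/2\ \ \forall n\ge j\},\qquad j=1,2,\dots,$$
cover any given closed ball. One of them contains a smaller open ball, on which $D\le\eps/2$.
\end{proof}

The next lemma is a form of the usual comparison argument for viscosity supersolutions.

\begin{lemma}\label{test}
If $V$ does not satisfy DPP, there are a point $z_0$ with $t_0>0$ and a smooth function $\varphi$ such that $V-\varphi$ has a local minimum at $z_0$ and $X_u\varphi(z_0)+f_0(z_0,u)>0$ for all $u\in P$.
\end{lemma}

\begin{proof}
By Lemma~\ref{basic}(a), for some $T$ the infimum in DPP exceeds $V$ at some point. Take a smooth $g<V(T,\cdot)$ uniformly close to $V(T,\cdot)$, and let $W$ be the value function of the problem with horizon $T$ and terminal cost $g$. Then $W$ is locally Lipschitz, $X_uW+f_0\ge0$ a.e.\ for all $u$, and $W(\bar z)>V(\bar z)$ at some point $\bar z$ with $0<\bar t<T$.

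For large $C$, the function $\beta=\log(1+|x|^2)+C(T-t)+1/t$ satisfies $X_u\beta<0$ on $(0,T]\times\R^m$ and has compact sublevel sets there. Choose a smooth $\theta>0$ with $\theta'>0$ such that $V-W+\theta(\beta)$ is negative at $\bar z$ and positive where $\beta\ge\beta(\bar z)+1$. Then the set $\{V-W+\theta(\beta)\le0\}$ is compact in $(0,T)\times\R^m$.

On a compact neighborhood of this set, a sufficiently fine mollification $\varphi$ of $W-\theta(\beta)$ satisfies $X_u\varphi+f_0>0$, and $V-\varphi$ attains its minimum at an interior point.
\end{proof}

{\bf Normalization.}
Suppose that DPP fails. Replace $V_n$ by $\lambda(V_n-\varphi)$ and $f_0$ by $\lambda(f_0+X_u\varphi)$, with $\lambda$ large. This preserves \eqref{sub}, the optimal motions, Lemma~\ref{basic}, and the local regularity of $V$. Hence we may assume that, on a compact neighborhood $U\subset\{t>0\}$ of $z_0$ and for some $M\geq1$,
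\begin{equation}\label{trap}
V\ge V(z_0),\qquad 1\le f_0\le M,\qquad |X_u|\le M.
\end{equation}
Both theorems below are proved by showing that \eqref{trap} is impossible.

\section{On Analytic Dynamics}\label{secan}

\begin{theorem}\label{analytic}
Let $V^\infty$ be finite and continuous. Assume that one of the following holds on $\R_{>0}\times\R^m$:
\begin{enumerate}
\item $f(\cdot,\cdot,u)$ is real-analytic for every $u\in P$;
\item $f(\cdot,\cdot,u)$ is $C^\infty$ for every $u\in P$, and $V^\infty$ is $C^1$.
\end{enumerate}
Then $V^\infty$ satisfies DPP.
\end{theorem}

We need two classical results. Let $\mathcal L(z)$ be the space of values at $z$ of the Lie algebra generated by the fields $X_u$.

\emph{Nagano's theorem} \cite{Nagano}. If the fields are analytic, every point lies on an embedded submanifold $S$ with $T_zS=\mathcal L(z)$ for all $z\in S$. For smooth fields, the Frobenius theorem gives the same conclusion wherever $\dim\mathcal L$ is locally constant.

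\emph{Krener's theorem} \cite{Krener}. Suppose that the Lie algebra generated by a family of smooth fields on a $d$-dimensional manifold spans every tangent space. Then for every point $w$ there are fields $Y_1,\dots,Y_d$ of the family and times $\sigma_i>0$, with $\sum\sigma_i$ as small as we wish, such that the map $\sigma\mapsto e^{\sigma_dY_d}\cdots e^{\sigma_1Y_1}w$ has rank $d$ at this $\sigma$.

\begin{proof}[Proof of Theorem~\ref{analytic}]
(1) Assume \eqref{trap}, and take $S$ through $z_0$. The fields $X_u$ are tangent to $S$ and $X_ut=1$. So there are local coordinates $(t,x',x'')$ in which $S=\{x''=0\}$. Along any motion $|\dot x''|\le C|x''|$. Hence all motions from $z_0$ remain in a compact part of $S\cap\Int U$ for some time $s>0$.

Choose a subsequence with $V_n(z_0)\to V(z_0)$. Let $w_n$ be the point reached after time $s$ by a motion from $z_0$ that is optimal for $V_n$. Then $V_n(w_n)\le V_n(z_0)-s$, and we may assume that $w_n\to w\in S$.

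Apply Krener's theorem to the fields $-X_u$ on $S$ at $w$. Take $\sum\sigma_i<s/M$, and small enough for the flows to stay in $\Int U$. Put $w'=e^{\sigma_dY_d}\cdots e^{\sigma_1Y_1}w$. By the implicit function theorem, there are $\sigma^n\to\sigma$ such that
$$w'=e^{\sigma^n_dY_d}\cdots e^{\sigma^n_1Y_1}w_n\qquad\text{for all large }n.$$
Thus the single point $w'$ can be steered to all these $w_n$, and
$$V_n(w')\le V_n(z_0)-s+M\sum\sigma_i^n.$$
It follows that $V(w')<V(z_0)$, contrary to \eqref{trap}.

(2) Under \eqref{trap} we have $\nabla V(z_0)=0$. The function $\dim\mathcal L$ is lower semicontinuous, so it is locally constant on an open dense set. Take $z_1$ in this set close to $z_0$, and let $\varphi=-K|z-z_1|^2$. For large $K$, the function $V-\varphi$ has a local minimum at a point $z_2$ of the same set, close to $z_1$. Since $\nabla\varphi(z_2)=\nabla V(z_2)$ is small, $X_u\varphi+f_0>0$ at $z_2$. We can therefore normalize at $z_2$ and repeat the proof of (1).
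\end{proof}

\section{On Velocity Sets of Codimension One}\label{sechol}

Let $k\ge1$ be an integer. We say that $f$ is of class $C^{k-1,1}$ if its derivatives in $(t,x)$ of orders $0,\dots,k-1$ are locally Lipschitz in $(t,x)$, uniformly in $u$.

\begin{theorem}\label{holder}
Let $f$ be of class $C^{k-1,1}$, and let the affine hull of $f(t,x,P)$ have dimension at least $m-1$ for all $(t,x)$. If $V^\infty$ is finite and locally H\"older continuous with an exponent $\alpha\in(\frac1{k+1},1]$, then $V^\infty$ satisfies DPP.
\end{theorem}

In the plane, the condition on $f(t,x,P)$ only says that this set is never a single point.

The proof occupies the rest of the section. We assume \eqref{trap} and show that every approximate minimum point of $V$ is the vertex of a piece of hypersurface on which $D>0$. The H\"older condition then produces enough such points for these pieces to fill an open set.

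{\bf Horizontal curves.}
Choose $u_1,\dots,u_m$ with linearly independent $X_{u_i}(z_0)$. Take affine coordinates $z=(q,y)\in\R^m\times\R$ in space-time in which $X_{u_i}(z_0)=(e_i,0)$. We use the Euclidean norm of these coordinates, enlarging $M$ if necessary.

Write $X_u=(A_u,B_u)$. After shrinking $U$, we can define $a(z)\in\R^m$ by $a\cdot A_{u_i}=B_{u_i}$, $i=1,\dots,m$. Put
$$b_u=B_u-a\cdot A_u,\qquad b=\max_{u\in P}|b_u|.$$
The functions $a$ and $b_u$ are $C^{k-1,1}$ uniformly in $u$, and $b$ is Lipschitz.

A Lipschitz curve is \emph{horizontal} if $\dot y=a\cdot\dot q$ a.e. Let $E(z,e)$ be the endpoint of the horizontal curve that starts at $z$ and projects onto the segment from $q(z)$ to $q(z)+e$. The map $E$ is Lipschitz.

Put $e_0=(1/m,\dots,1/m)$ and $r_1=1/(4m)$. If $U$ is small, every $e$ with $|e-e_0|\le r_1$ is, at each point of $U$, a combination of the $A_{u_i}$ with positive coefficients of sum at most $2$. Horizontal curves in such directions are therefore reparametrized motions. By Lemma~\ref{basic}(a), as long as the curve stays in $U$,
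\begin{equation}\label{back}
V_*(E(z,-\lambda e))\le V_*(z)+2M\lambda\qquad(\lambda\ge0,\ |e-e_0|\le r_1).
\end{equation}

\begin{lemma}\label{tangent}
Let $\eps>0$. Every Lipschitz curve in $N_\eps\cap\Int U$ is horizontal, and $b=0$ on $N_\eps\cap\Int U$.
\end{lemma}

\begin{proof}
Let $\gamma$ be such a curve, with a right derivative at $0$. Consider the continuous map $(\sigma,e)\mapsto E(\gamma(\sigma),-e)$, where $\sigma\ge0$ and $e$ lies in the cone generated by the ball $|e-e_0|\le r_1$. By \eqref{back} and the continuity of $V$, its values near $(0,0)$ lie in $N_{\eps/2}$. The map equals
$$\gamma(0)+\sigma\dot\gamma(0)-\big(e,\,a(\gamma(0))\cdot e\big)+o(\sigma+|e|).$$

If $\dot\gamma(0)$ is not horizontal, the linear part is invertible. Apply Brouwer's theorem on a small ball inside the domain, of radius comparable to its distance from $(0,0)$. It shows that the image has an interior point, contrary to Lemma~\ref{basic}(c). This proves the first claim.

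For $w\in N_\eps\cap\Int U$, the curve $\gamma(\sigma)=e^{-\sigma X_u}w$ stays in $N_{\eps/2}$ for small $\sigma\ge0$. The same argument gives $b_u(w)=0$.
\end{proof}

{\bf Approximate minimum points.}
A \emph{path of length $\ell$} is a solution on $[0,\ell]$ of the auxiliary system
$$\dot q=v,\qquad \dot y=a\cdot v+\beta b,\qquad |v|\le1,\quad|\beta|\le1.$$
Up to reparametrization, a motion of duration $s$ is a path of length $Ms$, and a horizontal curve is a path whose length is that of its projection.

Fix a closed ball $U'$ centered at $z_0$ and $r_0>0$ such that all paths of length at most $3r_0$ starting within distance $r_0$ of $U'$ lie in $\Int U$. For $\kappa\ge0$ and $0<r\le2r_0$, let $\Sigma(\kappa,r)$ be the set of $z\in U'$ such that
$$V(w)\ge V(z)-\kappa\ell$$
whenever a path of length $\ell\le r$ leads from $z$ to $w$. By \eqref{trap}, $z_0\in\Sigma(0,2r_0)$.

\begin{lemma}\label{sheet}
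There are $\kappa_0,\varrho\in(0,1)$ and a finite set $\Xi\subset\R^m$ such that, for every sufficiently small $\delta>0$, the set $\Sigma(\kappa_0,r_0)$ is covered by the closed sets
$$Z_\zeta=\big\{z\in U':\ D(E(z,s\zeta'))\ge s/4\ \text{ for } 0<s\le\delta,\ |\zeta'-\zeta|\le\varrho\big\},\quad\zeta\in\Xi.$$
\end{lemma}

\begin{proof}
The sets $Z_\zeta$ are closed because $D$ is upper semicontinuous. In this proof, constants do not depend on $z$ or $\delta$, and $o(1)$ tends to $0$ with $\delta$, uniformly in all other variables.

Let $z\in\Sigma(\kappa_0,r_0)$. Let $z^*(\tau)$, $0\le\tau\le\delta$, be the motion from Lemma~\ref{basic}(b), with time counted from $z$. Denote its control by $\mu_\tau$, and put $\nu_s=\int_0^s\mu_\tau\,d\tau$.

\emph{Step 1: mixing the control.} For $0<s\le\delta$ and $0\le\theta\le1$, consider on $[s,\delta]$ the relaxed control
$$\tilde\mu_\tau=(1-\theta s/\delta)\,\mu_\tau+(\theta/\delta)\,\nu_s.$$
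Let $\tilde z$ be its motion with $\tilde z(\delta)=z^*(\delta)$, and put $w(s,\theta)=\tilde z(s)$. Then $w(s,0)=z^*(s)$. By Gronwall's inequality, $|\tilde z-z^*|\le Cs$, and $w$ is Lipschitz in $s$ and $Cs$-Lipschitz in $\theta$.

For a measure $\mu$ on $P$, write $F(z,\mu)=\int(X_u(z),f_0(z,u))\,d\mu(u)$. Consider
$$\Delta=\int_s^\delta\big[F(\tilde z(\tau),\tilde\mu_\tau)-F(z^*(\tau),\mu_\tau)\big]d\tau.$$
Replacing $\tilde z$ by $z^*$ changes $\Delta$ by $O(s\delta)$, and the integrand becomes $(\theta/\delta)F(z^*(\tau),\nu_s-s\mu_\tau)$. Replacing $z^*(\tau)$ by $z$ then costs $o(1)s$. Since $\int_s^\delta(\nu_s-s\mu_\tau)d\tau=\delta\nu_s-s\nu_\delta$, we obtain
\begin{equation}\label{mix}
\int_0^sF(z^*(\tau),\mu_\tau)\,d\tau-\Delta=F\Big(z,(1-\theta)\nu_s+\frac{\theta s}{\delta}\nu_\delta\Big)+o(1)s.
\end{equation}
The space-time component of the left-hand side is $w(s,\theta)-z$. Its cost component is at most $V(z)-V_*(w(s,\theta))$, by Lemma~\ref{basic}(a),(b). The measure on the right is positive and has mass $s$, and $f_0\ge1$. So, for small $\delta$,
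\begin{equation}\label{low}
V_*(w(s,\theta))\le V(z)-3s/4.
\end{equation}

\emph{Step 2: the curves $w(s,\cdot)$ are horizontal.} Suppose that $V(w(s,\cdot))\ge V(z)-s/4$ on $[0,\theta]$. By \eqref{low} and Lemma~\ref{tangent}, the curve is horizontal on this interval. Hence $w(s,\theta)$ is reached from $z$, through $z^*(s)$, by a path of length at most $C_1s$, where $C_1=M+C$.

Take $\kappa_0=1/(8C_1+8)$ and $\delta\le r_0/(C_1+1)$. Then $V(w(s,\theta))\ge V(z)-s/8$. This stronger inequality also holds for $\theta=0$. By continuity, the supposition and its consequences hold up to $\theta=1$.

\emph{Step 3: straight rays.} Put $\lambda=1/(8M)$ and $\varrho=\lambda r_1/4$. Let $\Xi$ be a finite $\varrho$-net in the ball $|\zeta|\le M+1$. By \eqref{mix},
$$q(w(s,1))=q(z)+s\bar A+o(1)s,\qquad \bar A=\delta^{-1}\int A_u(z)\,d\nu_\delta(u).$$
Choose $\zeta\in\Xi$ within $\varrho$ of $\bar A-\lambda e_0$. For $|\zeta'-\zeta|\le\varrho$, set
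$$e(s)=q(w(s,1))-q(z)-s\zeta',\qquad\gamma(s)=E(w(s,1),-e(s)).$$
For small $\delta$ we have $|e(s)/(\lambda s)-e_0|\le r_1$. So \eqref{back} and \eqref{low} give $V_*(\gamma(s))\le V(z)-s/2$. On the other hand, $\gamma(s)$ is reached from $z$ by a path of length at most $(C_1+1)s$, so $V(\gamma(s))\ge V(z)-s/8$. Thus $D(\gamma(s))\ge s/4$.

The curve $\gamma$ is Lipschitz, tends to $z$ as $s\to0$, and projects to $q(z)+s\zeta'$. It is horizontal by Lemma~\ref{tangent}. Hence $\gamma(s)=E(z,s\zeta')$, and $z\in Z_\zeta$.
\end{proof}

For $\zeta\in\Xi$, let $K_\zeta=\{s\zeta':0\le s\le\delta,\ |\zeta'-\zeta|\le\varrho\}$. This is a convex body of diameter $O(\delta)$. We fix $\delta$ so small that Lemma~\ref{sheet} applies and
\begin{equation}\label{delta}
\exp\big(\operatorname{Lip}(a)\operatorname{diam}K_\zeta\big)\le5/4\qquad\forall\zeta\in\Xi.
\end{equation}
For $z\in Z_\zeta$, define $\Gamma_z$ on $q(z)+K_\zeta$ by $(q,\Gamma_z(q))=E(z,q-q(z))$.

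\begin{lemma}\label{jet}
Let $z\in Z_\zeta$. Then $\nabla\Gamma_z(q)=a(q,\Gamma_z(q))$. There is a polynomial $p_z$ with $|\Gamma_z-p_z|\le C|q-q(z)|^{k+1}$ on $q(z)+K_\zeta$ such that $n_z(q,y)=y-p_z(q)$ satisfies
\begin{equation}\label{drift}
|\dot n_z|\le C\big(|q-q(z)|^k+|n_z|\big)
\end{equation}
along every path in a ball around $z$. Neither $C$ nor the radius of the ball depends on $z$.
\end{lemma}

\begin{proof}
The graph of the Lipschitz function $\Gamma_z$, away from $z$, lies locally in the sets $N_\eps$. Applying Lemma~\ref{tangent} over segments, we get the formula for $\nabla\Gamma_z$, and also $b=0$ on the graph. Consequently $\Gamma_z$ is $C^{k,1}$ on its convex domain, up to the boundary and with uniform bounds. Let $p_z$ be its Taylor polynomial of degree $k$ at $q(z)$.

The functions
$$\nabla p_z(q)-a(q,p_z(q)),\qquad b_u(q,p_z(q))$$
are uniformly $C^{k-1,1}$ in a full neighborhood of $q(z)$, and they are $O(|q-q(z)|^k)$ on $q(z)+K_\zeta$. Their Taylor polynomials of degree $k-1$ therefore vanish on an open set of rays, and so identically. Hence the bound $O(|q-q(z)|^k)$ holds in the full neighborhood. Since $\dot n_z=(a-\nabla p_z)\cdot v+\beta b$ and $a,b$ are Lipschitz in $y$, we obtain \eqref{drift}.
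\end{proof}

The H\"older condition enters through the next lemma, a variant of Ekeland's principle \cite{Ekeland}. Fix $\vartheta$ with $\frac1{k+1}<\vartheta<\alpha$.

\begin{lemma}\label{step}
Let $z\in\Sigma(\kappa,r)$ with $r\ge r_0$, and let $\rho\ne0$ be small. There is a path of length $\ell\le C|\rho|^\vartheta$ from $z+(0,\rho)$ whose endpoint $z'$, if it lies in $U'$, belongs to $\Sigma(\kappa+|\rho|^{\alpha-\vartheta},r-\ell)$. Here $C$ does not depend on $z,\kappa,r$.
\end{lemma}

\begin{proof}
Put $\eps=|\rho|^{\alpha-\vartheta}$. Minimize $V(z')+(\kappa+\eps)\ell$ over all paths from $z+(0,\rho)$, with length $\ell\le r$ and endpoint $z'$. The minimum is attained, because the auxiliary system has compact convex velocity sets.

The path from $z$ with the same $(v,\beta)$ ends within $C|\rho|$ of $z'$. Comparing with this path, and with the path of length zero, we get
$$V(z)-C|\rho|^\alpha+\eps\ell\le V(z')+(\kappa+\eps)\ell\le V(z)+C|\rho|^\alpha.$$
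Thus $\ell\le 2C|\rho|^\vartheta$. The last assertion follows from minimality, by concatenating paths.
\end{proof}

{\bf Proof of Theorem~\ref{holder}.}
Let $\Sigma$ be the part in $\Int U'$ of the union of all $\Sigma(\kappa,r)$ with $\kappa<\kappa_0$ and $r>r_0$. This set contains $z_0$ and is covered by finitely many closed sets $Z_\zeta$. So there are $\zeta\in\Xi$, $z_1\in\Sigma$, and an open ball $O\subset U'$ centered at $z_1$ such that $\Sigma\cap O\subset Z_\zeta$. We take the radius of $O$ at most $\delta\varrho/4$.

Put $\bar q=q(z_1)+\delta\zeta/2$, and let $\eta(z)=\Gamma_z(\bar q)$ for $z\in\Sigma\cap O$. The definition of $Z_\zeta$ with $s=\delta/2$ and Lemma~\ref{jet} give
\begin{equation}\label{disc}
E\big((\bar q,\eta(z)),e\big)\in N_{\delta/8}\qquad\forall z\in\Sigma\cap O,\ |e|\le\delta\varrho/4.
\end{equation}

Let $z,z'\in\Sigma\cap O$ be related as in Lemma~\ref{step}. We claim that
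\begin{equation}\label{newton}
|\eta(z')-\eta(z)-\rho|\le|\rho|/2
\end{equation}
whenever $|\rho|$ is below a threshold independent of $z$.

The point $q'=q(z)+\varrho^{-1}|q(z')-q(z)|\,\zeta$ lies in both $q(z)+K_\zeta$ and $q(z')+K_\zeta$. Continue the path of Lemma~\ref{step} from $z'$ along the graph of $\Gamma_{z'}$ to the point over $q'$. The whole path has length $O(|\rho|^\vartheta)$, and $n_z=\rho$ at its beginning. By \eqref{drift} and Gronwall's inequality, at its end
$$n_z=\rho+O\big(|\rho|^{(k+1)\vartheta}+|\rho|^{1+\vartheta}\big).$$
Also, $\Gamma_z(q')-p_z(q')=O(|\rho|^{(k+1)\vartheta})$. Since $(k+1)\vartheta>1$, we conclude that
$$\Gamma_{z'}(q')-\Gamma_z(q')=\rho+o(\rho).$$
On the segment from $q'$ to $\bar q$, both functions solve the same scalar differential equation. By \eqref{delta}, their difference changes by a factor in $[4/5,5/4]$. This proves \eqref{newton}.

Now let $y$ be close to $\eta(z_1)$. Given $z_j$, apply Lemma~\ref{step} with $\rho_j=y-\eta(z_j)$ to obtain $z_{j+1}$; if $\rho_j=0$, put $z_{j+1}=z_j$. As long as the points lie in $\Sigma\cap O$, \eqref{newton} gives $|\rho_j|\le2^{1-j}|\rho_1|$. The total change of $\kappa$ is then $O(|\rho_1|^{\alpha-\vartheta})$, and the total changes of $r$ and of the position are $O(|\rho_1|^\vartheta)$. So, for small $|\rho_1|$, induction shows that all $z_j$ lie in $\Sigma\cap O$, and $\eta(z_j)\to y$.

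Since $N_{\delta/8}$ is closed, \eqref{disc} shows that it contains $E((\bar q,y),e)$ for all $y$ near $\eta(z_1)$ and all small $e$. Every point $w$ near $(\bar q,\eta(z_1))$ has this form: take $e=q(w)-\bar q$ and $(\bar q,y)=E(w,-e)$. This contradicts Lemma~\ref{basic}(c). \qed

\begin{remark}
The proofs of Theorems~\ref{analytic} and~\ref{holder} use only that each $V_n$ is continuous and satisfies DPP on $[0,\tau_n]$. So both theorems also apply to problems with continuous terminal costs, and to normalized values $V^{\tau_n}-c_n$ with arbitrary constants $c_n$.
\end{remark}

\section{On Existence of Agreeable Controls}\label{secagr}

\begin{corollary}\label{exist}
Let the hypotheses of Theorem~\ref{analytic} or Theorem~\ref{holder} hold, and let the sets
$$\{(f(t,x,u),r):\ u\in P,\ r\ge f_0(t,x,u)\}$$
be convex. Then every initial state has a weakly agreeable control. If $V^{all}$ exists, every initial state has an agreeable control.
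\end{corollary}

\begin{proof}
By convexity and the continuity of $V^\infty$, the infimum in DPP is attained by an ordinary control (Filippov's theorem). Concatenate minimizers over the intervals $[j,j+1]$. The resulting control $u^*$ satisfies
$$J(0,b;u^*,t)+V^\infty(t,x^*(t))=V^\infty(0,b)$$
for integer $t$, and hence for all $t$, by \eqref{sub}.

Given $t$, choose a subsequence along which $V^{\tau_n}(t,x^*(t))\to V^\infty(t,x^*(t))$. This gives \eqref{agree}; compare \cite[Lemma~5.5]{Kh}. If $V^{all}$ exists, the expression in \eqref{agree} tends to zero.
\end{proof}

\section{Examples}\label{secex}

In both examples, $P$ is convex, $f$ is linear in $u$, and $f_0$ is convex in $u$. So the convexity assumption of Corollary~\ref{exist} holds. We show that $V^{all}$ exists and is finite and that, for every $(t,x)$,
\begin{equation}\label{fail}
\inf_u\big[J(t,x;u,T)+V^{all}(T,x(T))\big]\to+\infty\qquad\text{as }T\to\infty.
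\end{equation}
Therefore DPP fails and, by \eqref{agree}, \emph{no initial state has a weakly agreeable control}.

\begin{example}\label{plane}
\emph{The exponent in Theorem~\ref{holder} is sharp.} Let $g$ be bounded and Lipschitz, with $g(\xi)>0$ for $\xi<0$ and $g(\xi)=0$ for $\xi\ge0$. For $x=(\xi,y)\in\R^2$ and $P=[-1,1]^2$, put
$$\dot\xi=u_1,\qquad\dot y=g(\xi)u_2,\qquad f_0=1-u_1+\nabla\Phi\cdot f,$$
where $\Phi=(1+\xi^2)(\xi y-1)^2$. These vector fields are the classical counterexample to Nagano's theorem without analyticity; cf.\ \cite{Sussmann}.
\end{example}

Let $d(x)$ be the minimal time from $x$ to the origin, and put $\omega(y)=d(0,y)$. The system is symmetric and invariant under shifts of $y$. Hence
\begin{equation}\label{modulus}
\begin{gathered}
|d(\xi,y)-d(\xi',y')|\le|\xi-\xi'|+\omega(y-y'),\\
\omega(y)\le2h+|y|/g(-h)\qquad\forall h>0.
\end{gathered}
\end{equation}
In particular, $d$ is continuous. We have $J(t,x;u,T)=I-\Phi(x)$, where
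$$I=\int_t^T(1-u_1)\,ds+\Phi(x(T)).$$
We claim that $\inf_uI\to d(x)+\xi$.

For the upper bound, reach the origin at a time $t_1\le t+d(x)+\eps$. Put $R=T-t_1-\eps$. For large $T$ we can pass to $(0,1/R)$ in time $\eps$. After that, use $u=(1,0)$. Then $\Phi(x(T))=0$ and $I\le d(x)+\xi+2\eps$.

For the lower bound, let $I$ stay bounded as $T\to\infty$. Then $\xi(T)\to\infty$ and $\xi(T)y(T)\to1$. So $y(T)$ is positive and tends to $0$; in particular, it differs from the initial $y$ for large $T$. The motion must therefore visit $\{\xi<0\}$. At the last time $t_1$ with $\xi(t_1)=0$ it is at $(0,y(T))$. Hence
$$I\ge t_1-t+\xi\ge d(x)-\omega(y(T))+\xi.$$

Thus $V^{all}=d+\xi-\Phi$. For every control,
$$J(t,x;u,T)+V^{all}(T,x(T))-V^{all}(t,x)=T-t+d(x(T))-d(x),$$
which gives \eqref{fail}.

The velocity sets have codimension at most one. For $g(\xi)=(\tanh|\xi|)^k$, $\xi<0$, the dynamics is $C^{k-1,1}$. By \eqref{modulus} with $h=|y|^{1/(k+1)}$, the limit $V^{all}$ is then locally H\"older with exponent $1/(k+1)$. For $g(\xi)=e^{1/\xi}$, $\xi<0$, the data are $C^\infty$ and $V^{all}$ is continuous.

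\begin{example}\label{four}
\emph{There are $C^\infty$ data with $m=4$ and $P=[-2,2]$ for which $V^{all}$ exists, is locally Lipschitz, and satisfies \eqref{fail}.}
\end{example}

The state is $x=(\xi,y)\in\R\times\R^3$, and $\dot\xi=u$. The vector $y$ changes only in thin layers that accumulate at $\xi=0$. In each layer, certain discrete shifts of one coordinate of $y$ are free, while other shifts carry a penalty. For large $T$, reaching the required set of terminal states will cost essentially as much as descending to $\xi=0$ first.

{\bf The layers.}
Choose smooth functions $\chi$, $G$, $\pi$ as follows:
\begin{itemize}
\item $\chi(\xi)=0$ for $\xi\le99$, and $\chi(\xi)=1$ for $\xi\ge101$;
\item $G(t)$ is $40$-periodic, and $G=i$ on $[10i+1,10i+9]$ for $i=0,1,2,3$;
\item $\pi(t,\xi)\in[0,1]$ is $10$-periodic in $t$; it equals $1$ if both $\dist(t,10\Z)$ and $|\xi-100|$ are at most $2$, and it equals $0$ if one of them is at least $3$.
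\end{itemize}
Let $h_1,h_2,\dots$ be negative integer powers of $2$ with $h_{j+1}\le10^{-4}h_j^{j+1}$. Put $v_j=h_j^j$, $a_j=200h_j$, and $a_0=\infty$. Note that $v_j/v_{j+1}$ is a power of $2$ exceeding $10^4$. Let $c(j)\in\{1,2,3\}$ be congruent to $j$ modulo $3$. Define
$$\dot y=u\sum_{j\ge1}\frac{v_j}{h_j}\,G\Big(\frac t{h_j}\Big)\chi'\Big(\frac\xi{h_j}\Big)e_{c(j)},\qquad
\Pi(t,\xi)=\sum_{j\ge1}v_j\,\pi\Big(\frac t{h_j},\frac\xi{h_j}\Big).$$
The $j$th terms are supported inside the \emph{$j$th layer} $a_{j+1}<\xi\le a_j$, and their derivatives of order $r$ are $O(h_j^{j-r-1})$. So both sums are smooth with bounded derivatives, and $0\le\Pi\le1$.

Say that a motion is \emph{caught in layer $j$} if, at some time $s$,
$$\dist(s/h_j,10\Z)\le1\quad\text{and}\quad|\xi(s)/h_j-100|\le1.$$
The layers have three properties. In (L2) and (L3), the motion is assumed to end above $a_1$.

(L1) \emph{Starting at any time, layer $j$ can be crossed monotonically, in either direction, with $1\le|u|\le2$ and $\Pi=0$. On the way up, the increment of $y$ can be any of $iv_je_{c(j)}$, $i=0,1,2,3$.}

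Indeed, measure time and $\xi$ in units of $h_j$. Each boundary of the layer is at distance at least $96$ from the strip $[97,103]$. So the arrival time at the strip can be chosen in an interval of length $48$. Arrive at a time congruent to $10i+3$ modulo $40$, and cross the strip at speed $2$.

(L2) \emph{If a motion is caught in layer $j$, the integral of $\Pi$ over its stay in this layer is at least $3a_{j+1}$.}

Indeed, $\Pi=v_j$ during the next $h_j/2$ units of time, and $v_jh_j/2\ge3a_{j+1}$.

(L3) \emph{If a motion is not caught in layer $j$, the contribution of this layer to $y_{c(j)}$ lies in $\sigma_j+v_j\Z$, where $\sigma_j$ depends only on the initial position.}

Indeed, on each maximal time interval with $99<\xi/h_j<101$, the factor $G$ is a constant integer. At the ends of such an interval $\chi\in\{0,1\}$, except possibly at the initial time.

{\bf The targets.}
Consider the disjoint open sets
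$$A_j=\{y:\dist(y_{c(j)},4v_j\Z)<v_j\},\qquad B_j=A_j+2v_je_{c(j)}.$$
For $n\ge1$, put
$$O_n=B_1\cap\dots\cap B_{3n}\cap A_{3n+1}\cap A_{3n+2}\cap A_{3n+3}.$$
Let $O_n'\subset O_n$ be the closed set obtained by writing $\le3v_j/4$ in place of $<v_j$.

(T1) \emph{Every $y$ can be moved into $O'_n$ by adding $\sum_{j\le3n+3}i_jv_je_{c(j)}$ with $i_j\in\{0,1,2,3\}$.}

Indeed, choose $i_1,i_2,\dots$ in turn so that the $j$th distance is at most $v_j/2$. Later choices change it by at most $3\sum_{l>j}v_l\le v_j/4$.

(T2) \emph{Given $c\in\{1,2,3\}$, $N\ge1$, and $\sigma\in\R$, there is at most one $n\ge N$ such that $O_n$ contains a point with $y_c\in\sigma+v_N\Z$.}

Indeed, let $N\le n<n'$, and take $j\in\{3n+1,3n+2,3n+3\}$ with $c(j)=c$. Then $O_n\subset A_j$ and $O_{n'}\subset B_j$, while $v_N\in4v_j\Z$.

{\bf The cost.}
Take smooth functions $\beta_n,\psi$ with values in $[0,1]$ such that $\beta_n=1$ on $O_n'$, $\beta_n=0$ outside $O_n$, $\psi(0)=1$, and $\psi=0$ outside $(-1/2,1/2)$. Take a smooth convex function $L$ with $L(u)=|u|$ for $|u|\ge1$ and $L(u)\ge\max\{|u|,L_0\}$, where $L_0>0$. Put
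$$\Phi(x)=(1+\xi^2)\Big(1-\sum_{n\ge1}\psi(\xi-n)\beta_n(y)\Big),\qquad f_0=L(u)-u+\Pi+\nabla\Phi\cdot f.$$
Then $J(t,x;u,T)=I-\Phi(x)$, where
$$I=\int_t^T\big(L(u)-u+\Pi\big)ds+\Phi(x(T)).$$
The terms $L(u)-u$, $\Pi$, and $\Phi$ are nonnegative.

Let $d(t,\xi)$ be the infimum of $\int(L(u)+\Pi)\,ds$ over the controls that steer $\xi$ to $0$, starting at time $t$. Then $|\xi|\le d\le2|\xi|$, and $d(t,a_j)=a_j$ by (L1).

The function $d$ is locally Lipschitz. Indeed, nearly optimal controls have locally bounded duration because $L\ge L_0$, and $\Pi$ is Lipschitz. From a nearby position we can use the same control, shifted in time, and cover the remaining distance at speed $2$.

Fix $(t,x)$, and put $W=d(t,\xi)+\xi$. By the definition of $d$,
\begin{equation}\label{level}
\int_t^s\big(L(u)-u+\Pi\big)ds'\ge W-2a_j\qquad\text{if }\xi(s)=a_j.
\end{equation}
We claim that $\inf_uI\to W$ as $T\to\infty$.

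{\bf The upper bound.}
Let $n=\lfloor3T/2\rfloor$. Steer $\xi$ to $0$ by a fixed control that contributes at most $W+\eps$ to $I$. Rise with $u=1$ to $a_{3n+4}$, at a cost of at most $a_{3n+4}$. By (L1) and (T1), we can then cross the layers $3n+3,\dots,1$ at no cost and arrive at $a_1$ with $y\in O_n'$. For large $T$, a constant speed in $[1,2]$ now gives $\xi(T)=n$, and so $\Phi(x(T))=0$. Hence $\limsup_T\inf_uI\le W$.

{\bf The lower bound.}
Fix $N$. We show that $I\ge W-2a_N$ for all controls once $T$ is large. We may assume $I\le W$. Since $I\ge L_0(T-t)-\xi(T)+\xi$, we have $\xi(T)\to\infty$ uniformly over such controls. Since $\Phi(x(T))\le W$, for large $T$ we have $y(T)\in O_n$, where $n$ is the integer nearest to $\xi(T)$.

If the motion visits the level $a_N$, then \eqref{level} gives the claim. Otherwise it stays above $a_N$, and only the layers $j<N$ act. For each $c\in\{1,2,3\}$, the motion must then be caught in some layer with $c(j)=c$. If it were not, (L3) would place $y_c(T)$ in a fixed coset of $v_N\Z$, which (T2) excludes for large $T$.

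So the motion is caught in three layers $j_1<j_2<j_3$. Define $p\ge0$ by $a_{p+1}<\xi\le a_p$, and choose $j\in\{j_1,j_2\}$ with $j\ne p$.

If $j<p$, then (L2) gives $I\ge3a_{j+1}\ge3\xi\ge W$.

If $j>p$, the motion first reaches the level $a_{p+1}$, paying at least $W-2a_{p+1}$ by \eqref{level}. Afterwards it descends to $a_{j+1}$, because it visits layer $j_3$. Since $L(u)-u\ge2|u|$ for $u<0$, this descent contributes at least $2(a_{p+1}-a_{j+1})$ through the term $L(u)-u$. The motion is also caught in layer $j$ after reaching $a_{p+1}$, which contributes $3a_{j+1}$ through the term $\Pi$. Again $I\ge W$.

{\bf Conclusion.}
We have proved that, at every point,
$$\lim_{T\to\infty}V^T(t,x)=d(t,\xi)+\xi-\Phi(x).$$
This function is locally Lipschitz. For every control,
\begin{multline*}
J(t,x;u,T)+V^{all}(T,x(T))-V^{all}(t,x)\\
=\int_t^T\big(L(u)+\Pi\big)ds+d(T,\xi(T))-d(t,\xi)\ge L_0(T-t)-d(t,\xi),
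\end{multline*}
which gives \eqref{fail}. Thus $C^1$ cannot be weakened to local Lipschitz continuity in Theorem~\ref{analytic}(2), and the condition on the velocity sets cannot be dropped from Theorem~\ref{holder}.

\begin{thebibliography}{99}

\bibitem{BCD} M.~Bardi, I.~Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser, 1997.

\bibitem{BP} G.~Barles, B.~Perthame, Discontinuous solutions of deterministic optimal stopping time problems, \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 21 (1987), 557--579.

\bibitem{Carlson} D.\,A.~Carlson, Uniformly overtaking and weakly overtaking optimal solutions in infinite-horizon optimal control: when optimal solutions are agreeable, \emph{J. Optim. Theory Appl.} 64 (1990), 55--69.

\bibitem{DaLio} F.~Da~Lio, On the Bellman equation for infinite horizon problems with unbounded cost functional, \emph{Appl. Math. Optim.} 41 (2000), 171--197.

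\bibitem{Ekeland} I.~Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.

\bibitem{HM} P.\,J.~Hammond, J.\,A.~Mirrlees, Agreeable plans, in: \emph{Models of Economic Growth} (J.\,A.~Mirrlees, N.\,H.~Stern, eds.), Macmillan, 1973.

\bibitem{Kh} D.~Khlopin, On Lipschitz continuity of value functions for infinite horizon problem, arXiv:1508.06777.

\bibitem{Krener} A.\,J.~Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, \emph{SIAM J. Control} 12 (1974), 43--52.

\bibitem{MS} M.~Motta, C.~Sartori, Asymptotic problems in optimal control with a vanishing Lagrangian and unbounded data, arXiv:1406.7655.

\bibitem{Nagano} T.~Nagano, Linear differential systems with singularities and an application to transitive Lie algebras, \emph{J. Math. Soc. Japan} 18 (1966), 398--404.

\bibitem{Sussmann} H.\,J.~Sussmann, Orbits of families of vector fields and integrability of distributions, \emph{Trans. Amer. Math. Soc.} 180 (1973), 171--188.

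\bibitem{Warga} J.~Warga, \emph{Optimal Control of Differential and Functional Equations}, Academic Press, 1972.

\end{thebibliography}

\end{document}
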